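\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsthm, mathtools, amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\e}{\varepsilon}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\us}{u_{\mathrm{S}}}
\newcommand{\ur}{u_{\mathrm{R}}}
\newcommand{\RS}{R^{\mathrm{S}}_T}
\newcommand{\RR}{R^{\mathrm{R}}_T}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Optimal Regret for Both Players in Supply-Chain Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
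\maketitle

\begin{abstract}
We consider a supplier who repeatedly posts wholesale prices to a newsvendor retailer, when neither firm knows the distribution of production costs, retail prices, and demand. Under regularity conditions, Cesa-Bianchi, Cesari, Osogami, Scarsini, and Wasserkrug bounded the supplier's average regret with respect to the Stackelberg equilibrium by $\cO(T^{-1/3}\sqrt{\ln T})$, and showed that the retailer's regret vanishes, without a rate. We prove that, against a retailer who follows the leader, the supplier can achieve regret $\cO\bigl(\sqrt{\ln(e/\delta)/T}\bigr)$ while keeping the retailer's regret below any given $\delta\in(0,1]$. For $\delta=1/T$, the retailer's regret is nonpositive unless the equilibrium price is below $e^{-\sqrt T/5}$. These bounds hold for every distribution on $[0,1]^3$, even if the retailer observes sales instead of demand. We also prove a matching lower bound: the minimax rate is $T^{-1/2}$ for the supplier alone, and $\sqrt{(\ln T)/T}$ for the two players together.
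\end{abstract}

\section{Introduction}

A newsvendor has to stock a perishable good before seeing the demand for it \cite{arrow}. When the good comes from a profit-maximizing supplier, the wholesale price becomes a strategic variable. The two firms then play a Stackelberg game, in which the supplier announces a price and the retailer answers with an order \cite{lariviere}. Its Stackelberg equilibrium (SE) specifies what each firm earns when the distributions of costs and demand are known.

If these distributions are unknown, one may ask whether both firms can still earn their equilibrium profits, and how soon. The question is more delicate for the retailer. Two distant prices can be almost equally good for the supplier and very different for the retailer, so an error that is negligible for the former can be expensive for the latter.

Cesa-Bianchi et al.\ \cite[Theorem~5]{source} gave a first answer. They assume that the SE is unique, that the mean cost is below the mean retail price, and that, given the retail price, the demand is independent of the cost and has a density bounded away from zero. We call such distributions \emph{regular}. Their supplier runs Explore-Then-Commit, and their retailer observes the demand and runs Follow-the-Leader on a grid. After $T$ rounds, the supplier's average regret is $\cO(T^{-1/3}\sqrt{\ln T})$, with a constant that depends on the distribution. The retailer's regret and the distance of the last iterate from the SE tend to zero, but no rate is given.

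\paragraph{Our contribution.}
We determine the optimal finite-time guarantees for both players. The protocol and the benchmarks are those of \cite{source}. The retailer still runs Follow-the-Leader, now without a grid, and we design a new strategy for the supplier. For any $\delta\in(0,1]$, Theorem~\ref{t:upper} bounds the expected average regrets of the supplier and the retailer by
\[
145\sqrt{\frac{\ln(64/\delta)}{T}} \qquad\text{and}\qquad \delta,
\]
respectively. With $\delta=1$, the supplier's rate improves to $T^{-1/2}$. With $\delta=1/T$, it is $\sqrt{(\ln T)/T}$, and a finer argument shows that the retailer earns \emph{at least} the equilibrium profit in expectation, provided that the equilibrium price is at least $e^{-\sqrt T/5}$. None of the regularity conditions is needed, and the demand may be censored by the order. For regular distributions, almost sure last-iterate convergence is retained.

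Theorem~\ref{t:lower} shows that this trade-off is optimal up to absolute constants, already for regular distributions and uncensored demand. In particular, a supplier with regret $\cO(T^{-1/2})$ must leave the retailer with a worst-case regret that does not vanish. Protecting the retailer at any polynomial rate costs the supplier a factor of order exactly $\sqrt{\ln T}$. We have not tried to optimize numerical constants.

Several ingredients come from earlier work. Playing the lowest price, or the largest stock, that may still be optimal is a known way to deal with one-sided feedback; see Cesa-Bianchi, Gentile, and Mansour \cite{reserve}, Zhao and Chen \cite{onesided}, and Han et al.\ \cite{han}. Here the same rule also protects the other player's profit. Tolerances of order $\sqrt{\ln(T/n)/n}$ after $n$ observations are borrowed from the MOSS algorithm of Audibert and Bubeck \cite{moss}. The lower bound combines a welfare argument with a standard change of measure, in the form advocated by Garivier et al.\ \cite{garivier}.

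\paragraph{Related work.}
Zhao et al.\ \cite{zhao} study a supplier with a known cost who faces a learning retailer. They bound the supplier's dynamic regret against a clairvoyant who can predict the retailer's orders. Liu and Rong \cite{liu} consider a price-setting retailer, a linear demand model observed by both firms, and no production cost. Their retailer's regret is measured against the best responses to the prices actually posted, so it does not include the harm caused by prices that are too high. Deligiannis et al.\ \cite{deligiannis} analyze Markov perfect equilibria of a Bayesian model with parametric censored demand, and observe numerically that the supplier lowers the price to reduce censoring. Cooper et al.\ \cite{cooper} show, in revenue management, how a firm that ignores the effect of its decisions on its data can spiral down. Our results cover a retailer who mistakes sales for demand.

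Donahue et al.\ \cite{donahue} study the regret of both players in general finite Stackelberg games with bandit feedback. They prove that, in the worst case, the average regret of at least one player with respect to the SE does not vanish, and therefore turn to relaxed benchmarks. We show that the supply-chain game needs no such relaxation. To our knowledge, the present bounds are the first finite-time guarantees on the retailer's regret with respect to the SE in the model of \cite{source}.

\section{Stage game and Stackelberg equilibria}
\label{s:stage}

This section describes the one-shot game for an arbitrary distribution and collects the facts about its equilibria that are used later.

\paragraph{The stage game.}
The production cost $C$, the retail price $P$, and the demand $D$ have a joint distribution $\cD$ on $[0,1]^3$. For $q\in[0,1]$, let
\[
c\coloneqq\E[C],\qquad h(q)\coloneqq\E\bigl[P\,\I\{D\ge q\}\bigr],\qquad r(q)\coloneqq\E\bigl[P\min\{q,D\}\bigr]=\int_0^q h(z)\dif z .
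\]
A wholesale price $w\in[0,1]$ and an order $q\in[0,1]$ give the supplier (S) and the retailer (R) the utilities
\[
\us(w,q)\coloneqq q(w-c)\qquad\text{and}\qquad \ur(w,q)\coloneqq r(q)-qw .
\]
An SE is a pair $(w^\star,q^\star)$ that maximizes $\us(w,q)$ subject to $q\in\argmax\ur(w,\cdot)$. For regular distributions, best responses are unique and this is the notion used in \cite{source}.

\paragraph{Equilibrium utilities.}
As in \cite{lariviere}, it is convenient to express the supplier's profit in terms of the quantity sold. Define
\[
\phi(q)\coloneqq q\bigl(h(q)-c\bigr)\qquad\text{and}\qquad V(x)\coloneqq\max_{0\le q\le x}\phi(q).
\]
The function $h$ is nonincreasing and left-continuous, hence upper semicontinuous, so the maximum is attained. Note that $0\le V(x)\le 1-c$, and therefore $V(x)-\us(w,q)\le1$ for all $x,w,q$.

\begin{lemma}
\label{l:stage}
If $q$ maximizes $\phi$ on $[0,1]$, then $(h(q),q)$ is an SE. Conversely, let $(w^\star,q^\star)$ be an SE and $U^\star\coloneqq\ur(w^\star,q^\star)$. Then $\us(w^\star,q^\star)=\phi(q^\star)=V(1)$, $0\le U^\star\le r(1)$, and $w^\star=h(q^\star)$ if $q^\star>0$. Moreover, for all $\e,\mu>0$ with $\mu\e\ge1/e$,
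\begin{equation}
\label{e:surplus}
U^\star-\mu\, q^\star\min\{w^\star,\e\}\le e^{-\mu}\,\I\{0<w^\star<e^{-\mu}\}.
\end{equation}
\end{lemma}

Inequality \eqref{e:surplus} says that $\mu$ rounds with a discount of $\e$ are essentially enough to repay the retailer for one lost round.

\begin{proof}
Since $\ur(w,q)=\int_0^q(h(z)-w)\dif z$, each $q$ is a best response to $h(q)$, and no $q>0$ is a best response to a price above $h(q)$. This gives all claims but the last.

If $q^\star=0$, then $U^\star=0$ and \eqref{e:surplus} is clear. Otherwise we make the usual comparison with an equal-revenue curve. For $0<q\le q^\star$, the inequality $\phi(q)\le\phi(q^\star)$ yields $h(q)\le\min\{1,q^\star w^\star/q\}$. Integrating over $(0,q^\star]$,
\[
U^\star\le q^\star w^\star\ln(1/w^\star),
\]
where the right-hand side is $0$ if $w^\star=0$. If $w^\star\ge\e$, this is at most $q^\star/e\le\mu q^\star\e$. If $0<w^\star<\e$, the left-hand side of \eqref{e:surplus} is at most $q^\star w^\star\bigl(\ln(1/w^\star)-\mu\bigr)$. This is nonpositive for $w^\star\ge e^{-\mu}$, and never exceeds $e^{-\mu-1}$.
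\end{proof}

\section{Learning the equilibrium at the optimal rate}
\label{s:learning}

From now on, the players know nothing about $\cD$. In each round $t=1,\dots,T$:
\begin{enumerate}
\item A triple $(C_t,P_t,D_t)\sim\cD$ is drawn independently of the past, and kept hidden.
\item S posts a price $W_t\in[0,1]$, and R answers with an order $Q_t\in[0,1]$.
\item S observes $Q_t$ and $C_t$.
\item R observes $P_t$ and a \emph{record} $\widetilde D_t$ such that $\min\{Q_t,D_t\}\le\widetilde D_t\le D_t$.
\end{enumerate}
The protocol of \cite{source} is the case $\widetilde D_t=D_t$. Censored demand is the case $\widetilde D_t=\min\{Q_t,D_t\}$. Given an SE $(w^\star,q^\star)$, the average regrets are
\[
\RS\coloneqq \us(w^\star,q^\star)-\frac1T\sum_{t=1}^T\us(W_t,Q_t)
\qquad\text{and}\qquad
\RR\coloneqq \ur(w^\star,q^\star)-\frac1T\sum_{t=1}^T\ur(W_t,Q_t).
\]
Since $(W_t,Q_t)$ is independent of $(C_t,P_t,D_t)$, their expectations do not change if the utilities in the sums are replaced by realized profits.

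\begin{assumption}[Follow-the-Leader]
\label{a:ftl}
In each round, the retailer orders
\[
Q_t\in\argmax_{q\in[0,1]}\Bigl(\frac1{t-1}\sum_{s=1}^{t-1}P_s\min\{q,\widetilde D_s\}-qW_t\Bigr),
\]
where an empty average is $0$. If $W_t=0$, the retailer picks the maximizer $Q_t=1$. Other ties are broken by an arbitrary rule.
\end{assumption}

In \cite{source}, the maximum is taken over a grid with mesh of order $T^{-1/3}$. That grid has to be dropped if one wants a faster rate for all distributions. Indeed, when $(C,P,D)=(0,1,1)$, rounding alone costs the supplier $1/(\lceil T^{1/3}\rceil+1)$ per round.

\paragraph{The supplier's strategy.}
Algorithm~\ref{alg} works in epochs of doubling length, numbered backwards so that epoch $1$ is the last. It maintains a nonincreasing \emph{target} $x$ for the retailer's order, and combines three devices.

First, after probing a grid of prices, it selects the lowest one that looks nearly optimal. With high probability, this keeps the target above $q^\star$. Second, it gives the good away for a small share of the rounds. This rebate pays for the retailer's estimation errors, and a discount pays for the probes. Third, it marks the price down whenever an order misses the target. Few orders can then fall short, which limits both the supplier's losses and the effect of censoring.

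\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Probe-Rebate-Sell\label{alg}}
\textbf{input:} Horizon $T$, parameter $\delta\in(0,1]$\;
\textbf{initialization:} Let $K\coloneqq\lfloor\log_2T\rfloor$, $n_k\coloneqq\lfloor T/2^k\rfloor$, $\ell_k\coloneqq\ln(2^{k+5}/\delta)$, $\e_k\coloneqq2\sqrt{\ell_k/n_k}$, and $x\leftarrow1$\;
Post the price $0$ in round $1$\;
\For{$k=K,K-1,\dots,1$ \textnormal{(epoch $k$ consists of rounds $n_k+1,\dots,n_{k-1}$)}}{
 \eIf{$\e_k>1/3$}{Post the price $0$ throughout the epoch\;}{
  Let $\hat c\coloneqq\frac1{n_k}\sum_{s=1}^{n_k}C_s$ and $\cW\coloneqq\{0,\e_k,2\e_k,\dots\}\cap[\hat c-3\e_k,\,1]$\;
  \textbf{Probe:} for each $w\in\cW$, post $w$, let $y(w)$ be the minimum of $x$ and the order received, and then post $0$ for one round\;
  Let $\hat u(w)\coloneqq y(w)(w-\hat c)$ and $\hat w\coloneqq\min\bigl\{w\in\cW:\hat u(w)\ge\max_{\cW}\hat u-4\e_k\bigr\}$\;
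  Update $x\leftarrow y(\hat w)$, let $b\coloneqq(\hat w-2\e_k)^+$, and let $m$ be the number of rounds left in the epoch\;
  \textbf{Rebate:} if $b>0$, post $0$ for $\lceil m\e_k/(2b)\rceil$ rounds\;
  \textbf{Sell:} in the remaining rounds, start from the price $b$ and mark it down by $\e_k$ after every order smaller than $x$\;
 }
}
\end{algorithm}

We call epoch $k$ \emph{active} if $\e_k\le1/3$. Its length is $n_k$ or $n_k+1$. When the epoch is fixed we omit the index $k$. In an active epoch, the probing phase lasts $2|\cW|\le2/\e+2\le3/\e$ rounds, and
\begin{equation}
\label{e:basic}
\ell\ge4,\qquad n=\frac{4\ell}{\e^2}\ge144,\qquad m\ge n-\frac3\e\ge\frac{3\ell}{\e^2}.
\end{equation}
The set $\cW$ is nonempty. Since $b$ is a multiple of $\e$, the rebate lasts at most $\lceil m/2\rceil<m$ rounds. No markdown occurs at the price $0$, where the order is $1$. Hence the algorithm is well defined. Finally, $\e_{k+1}\ge\sqrt2\,\e_k$, so that
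\begin{equation}
\label{e:geom}
\sum_{j=k}^K\frac1{\e_j}\le\frac7{2\e_k}.
\end{equation}

\begin{theorem}
\label{t:upper}
Let $\cD$ be any distribution on $[0,1]^3$ and $(w^\star,q^\star)$ any SE. Under Assumption~\ref{a:ftl}, for any horizon $T$ and $\delta\in(0,1]$, if the supplier runs Algorithm~\ref{alg}, then
\begin{equation}
\label{e:main}
\E[\RS]\le145\sqrt{\frac{\ln(64/\delta)}T}\qquad\text{and}\qquad\E[\RR]\le\delta .
\end{equation}
Moreover:
\begin{enumerate}
\item\label{i:hp} With probability at least $1-\delta$, both bounds in \eqref{e:main} hold without the expectations.
\item\label{i:zero} If $\delta\le1/T$, then $\E[\RR]\le e^{-\sqrt T/5}\,\I\bigl\{0<w^\star<e^{-\sqrt T/5}\bigr\}$.
\item\label{i:last} Suppose that the SE is unique and $V(1)>0$, and use $\delta=T^{-2}$ for each horizon $T$. Then, with probability $1$, $(W_T,Q_T)\to(w^\star,q^\star)$, $\RS\to0$, and $\RR\to0$ as $T\to\infty$.
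\end{enumerate}
\end{theorem}

Regular distributions satisfy the hypotheses of Item~\ref{i:last}. Thus the single choice $\delta=T^{-2}$ gives both asymptotic conclusions of \cite[Theorem~5]{source}, a rate $\sqrt{(\ln T)/T}$ for the supplier, and nonpositive expected regret for the retailer as soon as $T\ge25\ln^2(1/w^\star)$.

\paragraph{The retailer's orders.}
The proof of the theorem rests on five lemmas. Let
\[
H_n(q)\coloneqq\frac1n\sum_{s=1}^nP_s\I\{D_s\ge q\},\qquad
X_k\coloneqq\max_{n_k\le n\le T}\max\Bigl\{\|H_n-h\|_\infty,\ \Bigl|\frac1n\sum_{s=1}^nC_s-c\Bigr|\Bigr\}.
\]
These quantities involve the true demands, and do not depend on the players' actions. The first lemma is a standard estimate, proved in Appendix~\ref{s:app}.

\begin{lemma}
\label{l:conc}
For all $n\ge1$, $\E\exp\bigl(n\|H_n-h\|_\infty^2\bigr)\le3$. For all $k$ and $z>0$, $\Pb(X_k>z)\le6e^{-n_kz^2}$.
\end{lemma}

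Set $\eta_k\coloneqq\max\{\e_k,2X_k\}$, so that $|\hat c-c|\le\eta_k/2$ in epoch $k$. An active epoch is \emph{good} if $\eta_k=\e_k$. Let $\cG$ be the event that all active epochs are good. Since $n_k(\e_k/2)^2=\ell_k$,
\begin{equation}
\label{e:good}
\Pb(\cG^c)\le\sum_{k\ge1}6e^{-\ell_k}=\frac{3\delta}{16}.
\end{equation}

Define $\widetilde H_n$ like $H_n$, with $\widetilde D_s$ in place of $D_s$. It is nonincreasing and left-continuous, and $\widetilde H_n\le H_n$. In round $t\ge2$, the retailer maximizes $q\mapsto\int_0^q\bigl(\widetilde H_{t-1}(z)-W_t\bigr)\dif z$. Hence, whatever the supplier does,
\begin{equation}
\label{e:foc}
Q_t>0\implies W_t\le H_{t-1}(Q_t),\qquad\qquad W_t<\widetilde H_{t-1}(q)\implies Q_t\ge q .
\end{equation}

\begin{lemma}
\label{l:orders}
In every round $t$ of an active epoch:
\begin{enumerate}
\item[(a)] If $0<q\le Q_t$, then $h(q)\ge W_t-\eta/2$.
\item[(b)] If $q$ is at most the current target, and either $W_t=0$ or $W_t<h(q)-\eta$, then $Q_t\ge q$.
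\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{e:foc} and the monotonicity of $h$. For (b), the case $W_t=0$ is part of Assumption~\ref{a:ftl}. For the other case, let $k$ be the current epoch, and consider a round $s<t$ with $Q_s<q$. Since targets never increase, $Q_s$ is below the target in force at time $s$. So $s$ is either a probe at a positive price or a selling round that triggers a markdown. Epoch $j$ has at most $1/\e_j$ rounds of each kind, and by \eqref{e:geom} there are at most $7/\e_k$ such rounds in all. In every other round, $\I\{\widetilde D_s\ge q\}=\I\{D_s\ge q\}$. As $t-1\ge n_k$ and $7/(n_k\e_k)=7\e_k/(4\ell_k)\le\e_k/2$, we get
\[
\widetilde H_{t-1}(q)\ge H_{t-1}(q)-\e_k/2\ge h(q)-\eta_k>W_t,
\]
and we conclude by \eqref{e:foc}.
\end{proof}

\paragraph{Analysis of one epoch.}
In the next three lemmas we fix an active epoch. We write $x$ for the target at its start and $x'\coloneqq y(\hat w)$ for the updated target.

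\begin{lemma}
\label{l:select}
\leavevmode
\begin{enumerate}
\item[(a)] $\hat u(\hat w)\ge V(x)-7\eta$ and $V(x')\ge V(x)-8\eta$.
\item[(b)] If the epoch is good, every positive maximizer $q^\circ$ of $\phi$ on $[0,x]$ satisfies $x'\ge q^\circ$ and $b\le(h(q^\circ)-\e)^+$. In particular, $V(x')=V(x)$.
\item[(c)] All selling prices are at least $\hat w-\frac52\eta$. If the epoch is good, all selling rounds have $W_t=b$ and $Q_t\ge x'$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the definition of $\cW$ and Lemma~\ref{l:orders}(a), each $w\in\cW$ satisfies
\begin{equation}
\label{e:score}
-3\e\le\hat u(w)\le\phi\bigl(y(w)\bigr)+\eta\le V(x)+\eta .
\end{equation}
We claim that $\max_\cW\hat u\ge V(x)-3\eta$. If $0$ is the only maximizer of $\phi$ on $[0,x]$, then $V(x)=0$ and the claim follows from \eqref{e:score}. Otherwise, let $q^\circ>0$ be a maximizer and $w^\circ\coloneqq h(q^\circ)\ge c$. Let $v$ be the largest nonnegative multiple of $\e$ strictly below $w^\circ-\eta$, or $v=0$ if there is none. Then $w^\circ-2\eta\le v\le 1$, so that $v-\hat c\ge w^\circ-c-\frac52\eta$. There are two cases.
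\begin{itemize}
\item If $v\in\cW$, Lemma~\ref{l:orders}(b) gives $y(v)\ge q^\circ$. Hence $\hat u(v)\ge y(v)(w^\circ-c)-\frac52\eta\ge V(x)-\frac52\eta$.
\item If $v\notin\cW$, then $v-\hat c<-3\e$. Hence $V(x)\le w^\circ-c<\frac52\eta-3\e\le\frac52\eta+\max_\cW\hat u$.
\end{itemize}
This proves the claim. Part (a) follows from the choice of $\hat w$ and from \eqref{e:score} at $w=\hat w$.

In a good epoch the second case would give $V(x)<0$, so $v\in\cW$. By \eqref{e:score}, $\hat u(v)\ge\max_\cW\hat u-\frac72\e$, and thus $\hat w\le v$. Consequently $\hat w=0$ or $\hat w<w^\circ-\e$. This gives the bound on $b$, and Lemma~\ref{l:orders}(b), applied to the probe at $\hat w$, gives $x'\ge q^\circ$. Part (b) follows.

For (c), suppose that a selling round has $Q_t<x'$. Then $x'>0$ and, by both parts of Lemma~\ref{l:orders},
\[
W_t>0\qquad\text{and}\qquad W_t\ge h(x')-\eta\ge\hat w-\tfrac32\eta .
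\]
So the price starts at $b\ge\hat w-2\eta$ and is never marked down below $\hat w-\frac52\eta$. A positive selling price is at most $\hat w-2\e$, which contradicts the display when $\eta=\e$.
\end{proof}

The next lemma bounds the supplier's losses whether or not the epoch is good. This is what allows a constant $\delta$ in Theorem~\ref{t:upper}.

\begin{lemma}
\label{l:supplier}
Each selling round with $Q_t\ge x'$ has $\us(W_t,Q_t)\ge V(x)-13\eta$. The sum of $V(x)-\us(W_t,Q_t)$ over the epoch is at most $14n\eta$.
\end{lemma}

\begin{proof}
Let $a\coloneqq\hat w-\hat c+3\e\ge0$, and note that $a\ge x'a\ge\hat u(\hat w)\ge V(x)-7\eta$. By Lemma~\ref{l:select}(c), a selling round has $W_t-c\ge a-6\eta$. If $Q_t\ge x'$, then $\us(W_t,Q_t)\ge x'a-6\eta\ge V(x)-13\eta$.

A rebate round has
\[
V(x)-\us(0,1)=V(x)+c\le a+7\eta+\hat c+\eta/2\le b+13\eta,
\]
and the terms $b$ add up to at most $m\e/2+1$ over the rebate phase. The other rounds are those of the probing phase and those that trigger markdowns. There are at most $3/\e+2$ of them, and each contributes at most $1$. The sum is therefore at most
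\[
13(n+1)\eta+\frac{(n+1)\e}2+\frac3\e+3\le13.5\,(n+1)\eta+\frac4\e\le14n\eta,
\]
because $n\ge144$ and $4/\e=n\e/\ell\le n\eta/4$.
\end{proof}

\begin{lemma}
\label{l:retailer}
On $\cG$, the sum of $U^\star-\ur(W_t,Q_t)$ over the epoch is at most
\[
\frac3\e\Bigl(U^\star-\frac\ell\e\,q^\star\min\{w^\star,\e\}\Bigr).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{l:select}(b) and induction on the epochs, the target is always at least $q^\star$. Moreover, $b\le(w^\star-\e)^+$ if $q^\star>0$.

Consider a probe with $W_tQ_t>0$. Then $W_t\ge\e$, and Lemma~\ref{l:orders}(a) gives $h(Q_t)\ge W_t/2$. Hence $W_tQ_t\le2r(Q_t)\le r(Q_t)+r(1)$. It follows that each probe and the free round after it give the retailer a nonnegative total utility. The probing phase thus contributes at most $3U^\star/\e$.

Now let $\cS$ be the nonempty set of selling rounds, and $b'\coloneqq(b-\e/2)^+$. The length of the rebate ensures that $|\cS|\,b\le m\,b'$. Since $r(1)\ge r(Q_t)$, the retailer's utility over the last $m$ rounds is
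\[
(m-|\cS|)\,r(1)+\sum_{t\in\cS}\bigl(r(Q_t)-bQ_t\bigr)\ge\frac m{|\cS|}\sum_{t\in\cS}\ur(b',Q_t).
\]
For $t\in\cS$, Lemma~\ref{l:orders}(a) shows that $h\ge b'$ on $(0,Q_t]$. So $\ur(b',\cdot)$ is nondecreasing on $[0,Q_t]$. As $Q_t\ge x'\ge q^\star$,
\[
\ur(b',Q_t)\ge\ur(b',q^\star)=U^\star+q^\star(w^\star-b')\ge U^\star+q^\star\min\{w^\star,\e\}.
\]
The last $m$ rounds thus contribute at most $-m\,q^\star\min\{w^\star,\e\}$, and $m\ge3\ell/\e^2$ by \eqref{e:basic}.
\end{proof}

It remains to add up the epochs.

\begin{proof}[Proof of Theorem~\ref{t:upper}]
\textbf{Supplier's regret.}
Let $\Gamma$ be the sum of $\eta_k$ over the active epochs that are not good. By Lemma~\ref{l:select}, the target always satisfies $V(x)\ge V(1)-8\Gamma$. Also, $\eta_k\le\e_k+\Gamma$ in each active epoch. Round $1$ costs at most $1$, and an inactive epoch costs at most $2n_k\le6n_k\e_k$. Since $\sum_{k\ge1}n_k\le T$, Lemma~\ref{l:supplier} yields
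\begin{equation}
\label{e:sum}
T\RS\le1+14\sum_{k=1}^Kn_k\e_k+22\,T\,\Gamma .
\end{equation}
By Lemma~\ref{l:conc} and the inequality $\int_a^\infty e^{-nz^2}\dif z\le e^{-na^2}/(2na)$,
\[
\E\bigl[2X_k\I\{X_k>\e_k/2\}\bigr]\le6\e_ke^{-\ell_k}\Bigl(1+\frac1{2\ell_k}\Bigr)\le7\e_ke^{-\ell_k}\le\frac{7n_k\e_k}{16T},
\]
where we used $e^{-\ell_k}\le2^{-k-5}$ and $T2^{-k}\le2n_k$. Hence $22\,T\,\E[\Gamma]\le10\sum_kn_k\e_k$. Next, $\ell_1=\ln(64/\delta)\ge6\ln2$ implies $\sqrt{\ell_k/\ell_1}\le1+(k-1)/12$, and so
\[
\sum_{k=1}^Kn_k\e_k=2\sum_{k=1}^K\sqrt{n_k\ell_k}\le2\sqrt{T\ell_1}\sum_{k\ge1}2^{-k/2}\Bigl(1+\frac{k-1}{12}\Bigr)\le6\sqrt{T\ell_1}.
\]
Therefore $T\,\E[\RS]\le1+144\sqrt{T\ell_1}\le145\sqrt{T\ell_1}$. On $\cG$ we have $\Gamma=0$, so \eqref{e:sum} gives the same bound on $T\RS$.

\medskip\noindent\textbf{Retailer's regret.}
In round $1$ and in inactive epochs, the retailer gets $r(1)\ge U^\star$ per round. On $\cG$, Lemma~\ref{l:retailer} and \eqref{e:surplus} with $\mu=\ell_k/\e_k\ge\ell_1$ show that an active epoch contributes at most $(3/\e_k)e^{-\ell_1}\le n_k\delta/64$ to $T\RR$. Hence $\RR\le\delta/64$ on $\cG$. Since $\RR\le2$ always, \eqref{e:good} gives $\E[\RR]\le\delta/64+3\delta/8\le\delta$. This proves \eqref{e:main} and Item~\ref{i:hp}.

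\medskip\noindent\textbf{Nonpositive regret.}
Let $\delta\le1/T$. If no epoch is active, then $\RR\le0$, so we may assume that epoch $1$ is active. We first show that the retailer's expected losses on $\cG^c$ are worth at most one free round. By \eqref{e:foc}, for $t\ge2$,
\[
W_tQ_t\le\int_0^1H_{t-1}(z)\dif z=\frac1{t-1}\sum_{s=1}^{t-1}P_sD_s .
\]
Fix $s$, and let $X_k'$ be the value of $X_k$ after $(C_s,P_s,D_s)$ is replaced by an independent copy. Then $|X_k-X'_k|\le1/n_k$. So $\cG^c$ is contained in the event that $X_k'>\e_k/2-1/n_k$ for some active $k$. This event is independent of $(P_s,D_s)$. By Lemma~\ref{l:conc}, its probability is at most $\sum_{k\text{ active}}6e^{-\ell_k+\e_k}\le\delta/2$. Since $\E[P_sD_s]=r(1)\ge U^\star$, we obtain
\[
\E\Bigl[\I_{\cG^c}\sum_{t=2}^T\bigl(U^\star-\ur(W_t,Q_t)\bigr)\Bigr]\le\sum_{t=2}^T\E\bigl[\I_{\cG^c}(U^\star+W_tQ_t)\bigr]\le T\Bigl(\frac{3\delta}{16}+\frac\delta2\Bigr)r(1)\le r(1).
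\]
Round $1$ always contributes $U^\star-r(1)$. On $\cG$, we sum Lemma~\ref{l:retailer} over the active epochs using \eqref{e:geom}, and keep the negative term of epoch $1$ only. As $\Pb(\cG)\ge13/16$,
\[
T\,\E[\RR]\le U^\star+\frac{21}{2\e_1}U^\star-\frac{13}{16}\cdot\frac{3\ell_1}{\e_1^2}\,q^\star\min\{w^\star,\e_1\}
\le\frac{12}{\e_1}\bigl(U^\star-\mu\,q^\star\min\{w^\star,\e_1\}\bigr),
\]
where $\mu\coloneqq\ell_1/(5\e_1)=\sqrt{n_1\ell_1}/10$. By \eqref{e:basic}, we have $\mu\e_1\ge1/e$, $12/\e_1\le T$, and $T\ge288$. The last inequality gives $n_1\ge0.49\,T$ and $\ell_1\ge\ln(64T)\ge9$, hence $\mu\ge\sqrt T/5$. Item~\ref{i:zero} now follows from \eqref{e:surplus}.

\medskip\noindent\textbf{Convergence.}
For $\e>0$, let
\[
\cN(\e)\coloneqq\bigl\{(w,q)\in[0,1]^2: V(1)-13\e\le\us(w,q)\le\phi(q)+\e\bigr\}.
\]
These sets are nested, and they are compact because $\phi$ is upper semicontinuous. A point in all of them satisfies $\us(w,q)=\phi(q)=V(1)>0$. Thus $w=h(q)$, and the point is the SE. Hence $\cN(\e)$ shrinks to $(w^\star,q^\star)$ as $\e\to0$. On $\cG$, Lemmas~\ref{l:orders}(a), \ref{l:select}, and \ref{l:supplier} show that $(W_t,Q_t)\in\cN(\e_k)$ in every selling round of an active epoch $k$.

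With $\delta=T^{-2}$, the Borel--Cantelli lemma implies that, almost surely, $\cG$ holds for all large $T$. Fix $k$. As $T\to\infty$ we have $\e_k\to0$, so epochs $1,\dots,k$ are eventually active, and the actions in their selling rounds converge uniformly to $(w^\star,q^\star)$. Round $T$ is one of these rounds. In these epochs $b\to w^\star>0$, so probes and rebates take a vanishing fraction of the time. The rounds before epoch $k$ are a fraction at most $2^{-k}$ of the total. Since $k$ is arbitrary and $\us,\ur$ are bounded and continuous, both regrets tend to $0$.
\end{proof}

\section{A matching lower bound}
\label{s:lower}

We now show that neither the rate $T^{-1/2}$ nor the dependence on $\delta$ can be improved. Fix any retailer satisfying Assumption~\ref{a:ftl}, whose records and tie-breaking follow rules that do not depend on $\cD$. The supplier may randomize, and may even observe all past triples $(C_s,P_s,D_s)$.

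\begin{theorem}
\label{t:lower}
There are absolute constants $\kappa>0$ and $T_0$ with the following property. For all $T\ge T_0$ and $\delta\in(0,1]$, there are two regular distributions $\cD_+$ and $\cD_-$ such that every strategy of the supplier with $\E_+[\RR]\le\delta$ satisfies
\[
\max\bigl\{\E_+[\RS],\,\E_-[\RS]\bigr\}\ge\kappa\sqrt{\frac{\min\{\ln(e/\delta),\,\ln T\}}T},
\]
where $\E_\pm$ is the expectation under $\cD_\pm$. For $\delta=1$, the condition on $\RR$ can be omitted.
\end{theorem}

In the construction, the supplier's profit has two peaks, and a small change in the cost decides which is higher. A supplier who must protect the retailer needs strong evidence before moving to the peak with the higher price. The supplier cannot make up for a wrong move through discounts, because discounts do not restore the lost welfare cheaply enough.

\begin{proof}
\textbf{The instances.}
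Let $\lambda\coloneqq\min\{\ln(e/\delta),\ln T\}$, $\theta\coloneqq10^{-9}$, and $\Delta\coloneqq10^3\sqrt{\lambda/T}$. Since $\lambda\le\ln T$, there is an absolute $T_0$ such that, for $T\ge T_0$,
\begin{equation}
\label{e:T0}
\lambda\ge1,\qquad\Delta\le\frac12,\qquad 2\sqrt\Delta\le\frac{T^{-1/60}}{32}.
\end{equation}
Under $\cD_\pm$, the retail price is $P=5\theta$, the demand has density $\bigl(1+12(2d-1)^2\bigr)/5\ge1/5$ on $[0,1]$, and the cost is an independent Bernoulli variable with mean $c_\pm\coloneqq\theta(2\mp\Delta)$. Then $h(q)=\theta(5-13q+24q^2-16q^3)$ and
\[
\phi_\pm(q)=\theta\Bigl(\tfrac14-16\bigl(q-\tfrac14\bigr)^2\bigl(q-\tfrac12\bigr)^2\pm\Delta q\Bigr).
\]
In particular, for all $q$,
\begin{equation}
\label{e:peaks}
\phi_+(q)\le\phi_+(\tfrac12)-\theta\Delta\bigl(\tfrac12-q\bigr)\qquad\text{and}\qquad\phi_-(q)\le\phi_-(\tfrac14)-\theta\Delta\bigl(q-\tfrac14\bigr).
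\end{equation}
So the maximizers of $\phi_+$ lie in $[\frac12,1]$, and those of $\phi_-$ lie in $[0,\frac14]$. Each function is strictly concave on its interval and has a positive maximum, which we denote by $V_\pm$. By Lemma~\ref{l:stage} each game has a unique SE, and both distributions are regular.

Suppose that $\E_\pm[\RS]\le\theta\Delta/64$ for both signs. We will show that $\lambda>80$ and $\E_+[\RR]>\delta$. This proves both claims with $\kappa=10^3\theta/64$, since $\lambda=1$ when $\delta=1$.

\medskip\noindent\textbf{The orders identify the instance.}
Let $\tau$ be uniform on $\{1,\dots,T\}$ and independent of everything else. By \eqref{e:foc}, $\us(W_t,Q_t)\le\phi_\pm(Q_t)+\|H_{t-1}-h\|_\infty$ for $t\ge2$. For $t=1$ this holds without the last term, because $W_1Q_1=0$. Lemma~\ref{l:conc}, applied with $P=1$, and Jensen's inequality give $\E_\pm\|H_n-h\|_\infty\le5\theta\sqrt{(\ln3)/n}$. Therefore
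\begin{equation}
\label{e:gap}
\E_\pm\bigl[V_\pm-\phi_\pm(Q_\tau)\bigr]\le\E_\pm[\RS]+\frac{11\theta}{\sqrt T}\le\frac{\theta\Delta}{32}.
\end{equation}
Let $A\coloneqq\{Q_\tau\le3/8\}$ and $\alpha\coloneqq\Pb_+(A)$. By \eqref{e:peaks}, $V_+-\phi_+(Q_\tau)\ge\theta\Delta/8$ on $A$, and $V_--\phi_-(Q_\tau)\ge\theta\Delta/8$ on $A^c$. Hence $\alpha\le1/4$ and $\Pb_-(A)\ge3/4$.

\medskip\noindent\textbf{Errors cannot be too rare.}
The two instances differ only in the law of the costs. So the Kullback--Leibler divergence between the two laws of the whole interaction satisfies
\[
\mathrm{KL}(\Pb_-\,\|\,\Pb_+)\le T\,\frac{(c_--c_+)^2}{c_+(1-c_+)}\le4T\theta\Delta^2=\frac\lambda{250}.
\]
By the data-processing inequality, and since $\alpha\le1/4$,
\[
\mathrm{KL}(\Pb_-\,\|\,\Pb_+)\ge\Pb_-(A)\ln\frac1\alpha-\ln2\ge\frac14\ln\frac1\alpha .
\]
It follows that $\alpha\ge e^{-\lambda/60}\ge T^{-1/60}$, and that $\lambda\ge60\ln4>80$.

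\medskip\noindent\textbf{Errors are paid by the retailer.}
Under $\cD_+$, the welfare $\omega(q)\coloneqq\us(w,q)+\ur(w,q)=r(q)-c_+q$ does not depend on $w$. We have $\omega(q^\star)\ge\omega(\frac12)$, because $q^\star\ge\frac12$ and $h\ge w^\star\ge c_+$ on $[0,q^\star]$. Also, $\omega$ is concave with $\omega'(\frac12)=\theta(\frac12+\Delta)\in[\theta/2,\theta]$. Hence
\[
\E_+[\RS]+\E_+[\RR]=\omega(q^\star)-\E_+\bigl[\omega(Q_\tau)\bigr]\ge\frac{\theta\alpha}{16}-\theta\,\E_+\bigl[(Q_\tau-\tfrac12)^+\bigr].
\]
For $q\ge\frac12$, we have $V_+-\phi_+(q)\ge\phi_+(\frac12)-\phi_+(q)\ge\theta\bigl((q-\frac12)^2-\Delta/2\bigr)$. By \eqref{e:gap} and Jensen's inequality, $\E_+[(Q_\tau-\frac12)^+]\le\sqrt{\Delta/32+\Delta/2}\le\sqrt\Delta$. Using $\E_+[\RS]\le\theta\sqrt\Delta$, \eqref{e:T0}, and $\lambda>80$, we conclude that
\[
\E_+[\RR]\ge\theta\Bigl(\frac\alpha{16}-2\sqrt\Delta\Bigr)\ge\frac{\theta\alpha}{32}>e^{-25-\lambda/60}>e^{1-\lambda}\ge\delta .\qedhere
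\]
\end{proof}

The proof also applies to a retailer who knows $h$ and best responds exactly, since then $\us(W_t,Q_t)\le\phi_\pm(Q_t)$. The unknown cost alone is thus responsible for the lower bound. This is consistent with the rate $(\ln T)/T$ of \cite[Theorem~4]{source}, where the supplier knows $\E[C]$.

Together, the two theorems determine the minimax rates.

\begin{corollary}
\label{c:minimax}
Fix a retailer as in Theorem~\ref{t:lower} and let $T\ge T_0$. Take infima over the supplier's strategies, and suprema over all distributions on $[0,1]^3$ and their equilibria. Then, with absolute implied constants,
\[
\inf\sup\E[\RS]=\Theta\bigl(T^{-1/2}\bigr)\qquad\text{and}\qquad\inf\sup\max\bigl\{\E[\RS],\E[\RR]\bigr\}=\Theta\bigl(\sqrt{(\ln T)/T}\bigr).
\]
For $e^{-\sqrt T/5}\le\delta\le1$, the infimum of $\sup\E[\RS]$ over the strategies with $\sup\E[\RR]\le\delta$ is
\[
\Theta\Bigl(\sqrt{\min\{\ln(e/\delta),\,\ln T\}/T}\Bigr).
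\]
The same holds if the suprema are restricted to regular distributions.
\end{corollary}

\begin{proof}
For the three upper bounds, apply Theorem~\ref{t:upper} with parameter $1$, $1/T$, and $\max\{\delta,1/T\}$, respectively, using Item~\ref{i:zero} when $\delta<1/T$. For the lower bounds, apply Theorem~\ref{t:lower} with parameter $1$, $T^{-1/4}$, and $\delta$. In the second case, either $\E_+[\RR]>T^{-1/4}\ge\sqrt{(\ln T)/T}$, or the supplier's regret is at least $\frac\kappa2\sqrt{(\ln T)/T}$ on one of the two instances.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{l:conc}}
\label{s:app}

We use the Dvoretzky--Kiefer--Wolfowitz inequality with Massart's constant \cite{massart}. It states that, if $\Lambda_n$ is the supremum distance between the empirical and the true distribution function of $n$ i.i.d.\ real random variables, then $\Pb(\Lambda_n>z)\le2e^{-2nz^2}$ for all $z>0$. Consequently,
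\[
\E\bigl[e^{n\Lambda_n^2}\bigr]\le1+\int_1^\infty2y^{-2}\dif y=3 .
\]

Let $\xi_1,\xi_2,\dots$ be uniform on $[0,1]$, independent of each other and of the data. Set $Y_s\coloneqq D_s$ if $\xi_s\le P_s$, and $Y_s\coloneqq-1$ otherwise. For $q\in[0,1]$, we have $\Pb(Y_s\ge q\mid P_s,D_s)=P_s\I\{D_s\ge q\}$, and so $\Pb(Y_s\ge q)=h(q)$. Let $Z_n\coloneqq\|H_n-h\|_\infty$, and let $\Lambda_n$ refer to $Y_1,\dots,Y_n$. Then $Z_n\le\E[\Lambda_n\mid(P_s,D_s)_{s\le n}]$, and Jensen's inequality gives $\E[e^{nZ_n^2}]\le3$.

For the second claim, let $\mathcal F_n$ be generated by the empirical distribution of the first $n$ triples and by all later triples. These $\sigma$-algebras decrease, and by symmetry $\E[H_n(q)\mid\mathcal F_{n+1}]=H_{n+1}(q)$. By left-continuity, $Z_n$ is a supremum over rational $q$. By convexity, $\bigl(e^{n_kZ_n^2}\bigr)_{n\ge n_k}$ is therefore a reverse submartingale, and Doob's maximal inequality gives
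\[
\Pb\Bigl(\max_{n_k\le n\le T}Z_n>z\Bigr)\le e^{-n_kz^2}\,\E\bigl[e^{n_kZ_{n_k}^2}\bigr]\le3e^{-n_kz^2}.
\]
The same bound, with $(C_s,1)$ in place of $(P_s,D_s)$, controls the average costs. A union bound completes the proof. \qed

\end{document}
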